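\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,cite}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}
\setlist[enumerate,1]{label=(\roman*)}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{lem}{Lemma}
\newtheorem{property}{Property}
\newcommand{\sm}{\setminus}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{Data Processing and Re-encoding Invariance Make Unique Information Asymptotically Blind to Content}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The original measure of Partial Information Decomposition (PID) has long been criticized for confusing the same information with the same amount of information. We prove that, for finite alphabets and many independent copies, two classical principles force this confusion. Consider a measure of redundancy that depends only on the joint distribution of its arguments and is invariant under re-encodings, and suppose that the redundant and union information of three sources obey data processing. If two sources have the same joint distribution with the target up to a relabelling of source and target outcomes, then on $N$ copies each has only $o(N)$ unique information. The sources may be noisy, they may concern independent parts of the target, and atoms may be negative. If, in addition, the atoms are non-negative for every number of sources, the bound improves to $O(\sqrt N\log^2N)$, and to the optimal $O(\sqrt N)$ for uniform targets. In that case we also characterize, on every finite system, the possible limits of the normalized decomposition. They are exactly the decompositions given by sums of minima of label-invariant amounts of information.
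\end{abstract}

\section{Introduction}

Partial Information Decomposition (PID) seeks to say which parts of the information about a target are shared between sources, which belong to one source alone, and which arise only from combinations of sources~\cite{williams}. This presupposes a distinction between two sources that know \emph{the same thing} and two sources that merely know \emph{equally much}. The first proposed measure, $I_{\min}$, does not draw it. When the target consists of two independent fair bits and each source observes one of them, $I_{\min}$ declares the sources completely redundant. Harder et al.~\cite{harder} objected to this, and many later measures were designed to repair the defect (see~\cite{liardi} for a review). For two sources the repair succeeded~\cite{harder,broja}.

For more sources, a series of inconsistency results limits what can be achieved. Non-negativity of the atoms and invariance under re-encodings exclude the identity property~\cite{rauh14,matthias} and the target chain rule~\cite{finn,matthias}. Non-negativity also excludes a source chain rule~\cite{gutknecht26}. Each of these results concerns an exact equation. They leave room for a more modest goal: a well-behaved PID in which sources that describe different things retain \emph{some} fixed fraction of their information as unique, at least in some systems.

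We show that even this goal is unattainable when the sources differ only in what they describe. Call two sources \emph{isomorphic} if their joint distributions with the target agree after relabelling the outcomes of source and target. Two equally noisy sensors pointed at two independent, identically distributed quantities are an example. We work with finite alphabets and with measures of redundancy that depend only on the joint distribution of their arguments. For measures that are invariant under re-encodings, we prove three results.

First, suppose that processing a source increases neither the redundant nor the union information of three sources. Then isomorphic sources have $o(N)$ unique information on $N$ independent copies (Theorem~\ref{thm:main}). Neither non-negativity of all atoms, nor a chain rule, nor continuity is assumed. If the measure also scales linearly with the number of copies, isomorphic sources have no unique information at all.

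Second, if the atoms are non-negative for every number of sources, this unique information is $O(\sqrt N\log^2N)$. For uniform targets it is $O(\sqrt N)$, and $I_{\min}$ attains that order (Theorem~\ref{thm:rate}).

Third, under the same non-negativity assumption we determine which decompositions of a given system can arise per copy in the limit (Theorem~\ref{thm:limits}). One splits mutual information into finitely many label-invariant amounts, takes the minimum over the sources for each amount, and adds the results. Every limit has this form, and every decomposition of this form is a limit.

\section{Background}

All random variables take finitely many values, and logarithms are to base two. For sources $\mathbf S=(S_1,\dots,S_n)$ and $\mathbf a\subseteq[n]$ we put $S_{\mathbf a}=(S_i)_{i\in\mathbf a}$. Superscripts denote independent copies of a whole system, so $(X^N,Y^N,T^N)$ consists of $N$ independent copies of $(X,Y,T)$. Two tuples of variables are \emph{isomorphic}, written $\cong$, if bijections between the supports of corresponding entries carry one joint distribution to the other.

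\subsection{Partial Information Decomposition}

\begin{definition}[Redundant Information]\label{def:red}
A measure of redundant information, or \emph{measure} for short, is a real functional $I_\cap(X_1,\dots,X_m;T)$ of the joint distribution of $(X_1,\dots,X_m,T)$, defined for all $m\ge1$, such that
\begin{enumerate}
\item it is symmetric in $X_1,\dots,X_m$;
\item $I_\cap(X;T)=I(X;T)$;
\item an argument $X_i$ can be deleted if some $X_j$, $j\ne i$, is a function of it.
\end{enumerate}
\end{definition}

These are the axioms of Williams and Beer, in the form given in~\cite{kolchinsky}, without their monotonicity inequality. Note that the redundancy of some sources does not depend on which other sources are present. This is the usual convention, but it is not part of the wider definition in~\cite{matthias}, and our proofs use it.

A \emph{parthood distribution}~\cite{bits} is a monotone function $f:\mathcal P([n])\to\{0,1\}$ with $f(\emptyset)=0$ and $f([n])=1$. Let $\mathcal B_n$ be the set of these functions. By M\"obius inversion~\cite{williams,bits}, a measure induces unique \emph{atoms} $\Pi(f;T)$, $f\in\mathcal B_n$, with
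\begin{equation}\label{eq:atoms}
I_\cap(S_{\mathbf a_1},\dots,S_{\mathbf a_m};T)=\sum_{f:\,f(\mathbf a_1)=\dots=f(\mathbf a_m)=1}\Pi(f;T)
\end{equation}
for all $\mathbf a_1,\dots,\mathbf a_m\subseteq[n]$. These atoms form the PID of $(\mathbf S,T)$.

\subsection{Union information, unique information, and isomorphic sources}

The \emph{union information} is the sum of the atoms accessible from at least one argument. Equivalently,
\begin{equation}\label{eq:union}
I_\cup(X_1,\dots,X_m;T)=\sum_{\emptyset\ne J\subseteq[m]}(-1)^{|J|+1}I_\cap\bigl(X_j,\ j\in J;T\bigr).
\end{equation}
The \emph{unique information} of $X$ with respect to $Y$ is
\begin{equation}
U(X\sm Y;T)=I(X;T)-I_\cap(X,Y;T).
\end{equation}
We omit the target when it is clear from the context.

\begin{definition}[Isomorphic Sources]
Given a target $T$, two sources $X$ and $Y$ are isomorphic if $(X,T)\cong(Y,T)$.
\end{definition}

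The isomorphism may permute the outcomes of $T$, and no condition is placed on the dependence between $X$ and $Y$. For the basic example, take two independent copies $(X,T_1)$ and $(Y,T_2)$ of any pair of variables, and put $T=(T_1,T_2)$. The sources are isomorphic, although they are independent and concern independent parts of the target. The \emph{two-bit copy} is the case in which $X=T_1$ and $Y=T_2$ are fair bits.

\section{Candidate Properties}

The first four properties below are properties of mutual information, carried over to PID. The fifth expresses the distinction between content and amount.

\begin{property}[Re-encoding Invariance (\textbf{REI})]
$I_\cap$ takes the same value on isomorphic tuples $(X_1,\dots,X_m,T)$.
\end{property}

This property only concerns a single relabelling of the target applied to the whole system. It does not compare systems in which the target has been relabelled differently for different sources.

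\begin{property}[Data Processing (\textbf{DP})]
If $Y$ is a function of $Y^+$, then
\[
I_\cap(X,Y,Z;T)\le I_\cap(X,Y^+,Z;T),\qquad I_\cup(X,Y,Z;T)\le I_\cup(X,Y^+,Z;T).
\]
\end{property}

When one of three observers discards data, neither what all of them know nor what at least one of them knows should grow. \textbf{DP} follows from the familiar axioms that an additional argument cannot increase redundancy~\cite{williams} or decrease union information~\cite{griffithkoch}. Indeed, $I_\cap(X,Y,Y^+,Z)=I_\cap(X,Y,Z)$ and $I_\cup(X,Y,Y^+,Z)=I_\cup(X,Y^+,Z)$.

\begin{property}[Local Positivity (\textbf{LP})]
For every number of sources, all atoms are non-negative.
\end{property}

Under \textbf{LP}, information can be represented by sets. Given a finite family of variables, treat each as a separate source. Let $\mu$ be the measure that gives $f$ the mass $\Pi(f;T)$, and discard all $f$ of mass zero. Let $A(V)$ be the set of $f$ that take the value $1$ on the single source $V$. By~\eqref{eq:atoms} and~\eqref{eq:union}, redundancy and union information are the measures of intersections and unions of these sets, and
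\begin{equation}\label{eq:sets}
\mu(A(V))=I(V;T),\qquad \mu(A(V)\sm A(W))=U(V\sm W;T).
\end{equation}
If $V$ is a function of $W$, then $U(V\sm W)=0$ and hence $A(V)\subseteq A(W)$. Applying this to the family $X,Y,Y^+,Z$ proves the following.

\begin{prop}\label{prop:lp}
If the atoms of all systems of four sources are non-negative, then \textbf{DP} holds. In particular, \textbf{LP} implies \textbf{DP}.
\end{prop}

\begin{property}[Extensivity (\textbf{EXT})]
$I_\cap(X_1^N,\dots,X_m^N;T^N)=N\,I_\cap(X_1,\dots,X_m;T)$ for all $N$.
\end{property}

This is the additivity under i.i.d.\ sequences of Rauh et al.~\cite{rauh23}. It is much weaker than additivity over arbitrary independent systems. For instance, it holds for the minimum mutual information measure $I_{\mathrm{MMI}}=\min_iI(X_i;T)$~\cite{barrett}.

\begin{property}[Content Sensitivity (\textbf{CS})]
There is at least one system with isomorphic sources $X,Y$ for which $U(X\sm Y;T)>0$.
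\end{property}

The system can be chosen freely, and the unique information can be arbitrarily small. The identity property~\cite{harder}, the independent identity property~\cite{ince}, and the Blackwell property~\cite{broja} each imply \textbf{CS} for a measure with non-negative unique information, as one sees from the two-bit copy.

\section{Inconsistency Results}

We first derive three inequalities for unique information (Section~\ref{sec:ineq}). They are the only consequences of \textbf{DP} needed for the main theorem (Section~\ref{sec:main}). We then deduce that \textbf{DP}, \textbf{REI}, \textbf{EXT}, and \textbf{CS} form a minimal inconsistent set (Section~\ref{sec:incons}), obtain a rate of convergence under \textbf{LP} (Section~\ref{sec:rate}), and compare with earlier work (Section~\ref{sec:relation}).

\subsection{Inequalities for unique information}\label{sec:ineq}

\begin{lem}\label{lem:ineq}
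Assume \textbf{DP}. Fix $X,Z,T$ and put $\eta(Y)=U(X\sm Y)+U(Y\sm Z)-U(X\sm Z)$. Then:
\begin{enumerate}
\item $0\le U(X\sm Y)\le I(X;T\mid Y)$.
\item $\eta(Y)\ge0$ (triangle inequality).
\item If $Y^-$ is a function of $Y$ and $I(Y;T\mid Y^+)=0$, then $\eta(Y)\le\eta(Y^-)+\eta(Y^+)$.
\end{enumerate}
\end{lem}

\begin{proof}
By~\eqref{eq:union} we have $\eta=\alpha+\beta$, where
\[
\alpha(Y)=I_\cup(X,Y,Z)-I_\cup(X,Z),\qquad \beta(Y)=I_\cap(X,Z)-I_\cap(X,Y,Z).
\]
By \textbf{DP}, refining $Y$ cannot decrease $\alpha$ or increase $\beta$. Since $\alpha$ vanishes at a constant and $\beta$ vanishes at $(X,Y)$, both are non-negative. This proves (ii).

For $Z=X$ we have $\alpha(Y)=U(Y\sm X)$. Hence $0\le U(Y\sm X)\le\alpha((X,Y))=I(Y;T\mid X)$, which is (i) with the names exchanged.

For (iii), let $\tilde Y=(Y,Y^+)$. Then $\eta(Y)\le\alpha(\tilde Y)+\beta(Y^-)\le\eta(\tilde Y)+\eta(Y^-)$. By (i), $U(\tilde Y\sm Y^+)=U(Y^+\sm\tilde Y)=0$. The triangle inequality therefore gives $\eta(\tilde Y)=\eta(Y^+)$.
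\end{proof}

\subsection{Asymptotic blindness under Data Processing and Re-encoding Invariance}\label{sec:main}

\begin{thm}[Asymptotic blindness to content]\label{thm:main}
Let a measure satisfy \textbf{DP} and \textbf{REI}. If $X$ and $Y$ are isomorphic sources for $T$, then
\[
\lim_{N\to\infty}\frac1N\,U(X^N\sm Y^N;T^N)=0.
\]
Equivalently, $I_\cap(X^N,Y^N;T^N)/N$ converges to $I(X;T)$.
\end{thm}

The idea is to differentiate. We build large systems from a few kinds of independent blocks and ask how unique information changes when the number of blocks of one kind increases. The derivative is additive over blocks, even though the measure itself need not be. An XOR construction and Lemma~\ref{lem:ineq}(iii) then show that the derivative is almost insensitive to noiseless observations of different things. A second use of Lemma~\ref{lem:ineq}(iii) transfers this to arbitrary noisy observations.

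Since $T$ need not be uniform, we need an approximate XOR gate. Its construction is given in Appendix~\ref{app:xor}.

\begin{lem}\label{lem:xor}
Let $0<\gamma<H(T)$. For all large $k$ the following holds. If $\tau=(\tau_1,\tau_2)$ consists of two independent copies of $T^k$, there are functions $P,Q,R$ of $\tau$ with
\[
(P,Q,\tau)\cong(P,R,\tau)\cong(R,Q,\tau)
\]
such that $H(P\mid\tau_1)$, $H(\tau_1\mid P)$, $H(Q\mid\tau_2)$, and $H(\tau_2\mid Q)$ are at most $2\gamma k$.
\end{lem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:ineq}(i) we may assume $H(T)>0$. Let $c$ be the upper limit of $U(X^N\sm Y^N;T^N)/N$, and restrict $N$ to a subsequence along which it is attained. Fix $0<\gamma<H(T)$, take $k,P,Q,R$ from Lemma~\ref{lem:xor}, and put $\varepsilon=2\gamma k$. We show that $c\le12\gamma$.

A \emph{block} consists of $2k$ independent copies of $(X,Y,T)$. It carries nine variables, which we use as formally distinct \emph{labels}:
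\[
\Lambda=\{0,\tau_1,\tau_2,\tau,P,Q,R,x,y\}.
\]
Here $0$ is constant, $\tau=(\tau_1,\tau_2)=T^{2k}$, $x=X^{2k}$, and $y=Y^{2k}$. A word $v\in\Lambda^r$ describes the source $S_v$ that observes $v_i$ on the $i$th of $r$ independent blocks. A pair $(v,w)$ of words of length $r$ has the \emph{count matrix} $\nu=\sum_ie(v_i,w_i)$, where the $e(\xi,\zeta)$ form the standard basis of $\mathbb R^{\Lambda\times\Lambda}$. Up to isomorphism, $(S_v,S_w,\tau^r)$ depends only on $\nu$. We write $\sigma\cong\sigma'$ if two count matrices have the same number of blocks and describe isomorphic systems. The hypothesis on $X$ and $Y$ gives
\begin{equation}\label{eq:hyp}
e(x,x)\cong e(y,y),\qquad e(0,x)\cong e(0,y).
\end{equation}

\emph{Step 1: Averaging over what both sources observe.}
Divide the $N$ copies into $L=\lfloor N/2k\rfloor$ blocks. The remaining copies stay in the target but are not observed. Fix $(v,w)$ with count matrix $\nu$, and let $L$ be large. For each $\lambda\ne x$, choose $a_\lambda$ independently and uniformly from $\{1,\dots,\lfloor\sqrt L\rfloor\}$. Append $a_\lambda$ letters $\lambda$ to both words, and then fill both up to length $L$ with the letter $x$. Let $u_N(\nu)$ be the average, over these paddings, of the unique information of the first padded source with respect to the second, for the target $T^N$. By \textbf{REI} it is well defined, and by Lemma~\ref{lem:ineq}(i),
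\begin{equation}\label{eq:bound}
0\le u_N(\nu)\le\sum_{\xi,\zeta}\nu_{\xi\zeta}\,I(\xi;\tau\mid\zeta).
\end{equation}
Pass to a further subsequence along which $u_N(\nu)$ converges for every $\nu$. Call the limit $u(\nu)$, or $u(v,w)$. It satisfies~\eqref{eq:bound} and has the following properties.

\begin{enumerate}[label=(\alph*)]
\item On words of equal length, $u$ satisfies the triangle inequality. It also satisfies Lemma~\ref{lem:ineq}(iii) when $Y^-$ and $Y^+$ arise from $Y$ by replacing some letters by $0$ and by $\tau$, respectively.
\item $u(\nu+\sigma)=u(\nu+\sigma')$ whenever $\sigma\cong\sigma'$.
\item $u(\nu+e(\lambda,\lambda))=u(\nu)$ for every $\lambda$.
\item $u(r\,e(x,y))\ge2kcr$ for every $r\ge1$.
\end{enumerate}

For (a) and (b), use the same padding for all words involved and apply Lemma~\ref{lem:ineq} or \textbf{REI}. For (c), a block $e(x,x)$ is absorbed by the filling. Any other block $e(\lambda,\lambda)$ shifts the range of $a_\lambda$ by one, which changes the average by $O(L^{-1/2})$.

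For (d), fix the numbers $a_\lambda$. Start from the word of length $L$ with $a_\lambda$ letters $\lambda$ for each $\lambda\ne x$, and $x$ elsewhere. Replace its letters $x$ by $y$, $r$ at a time, until fewer than $r$ remain. There are at most $L/r$ steps. Since $e(x,x)\cong e(y,y)$, each step has the same unique information as the padded pair belonging to $r\,e(x,y)$. The first and last words differ from $x^L$ and $y^L$, respectively, in $O(\sqrt L)$ places. Lemma~\ref{lem:ineq}(i),(ii) and averaging over the $a_\lambda$ give
\[
U(X^N\sm Y^N;T^N)\le\frac Lr\,u_N(r\,e(x,y))+O(\sqrt L).
\]
Dividing by $L$ and taking the limit proves (d).

\emph{Step 2: Passing to a homogeneous function.}
Write concatenation of words as juxtaposition. By (a) and (c),
\[
u(vv',ww')\le u(vv',wv')+u(wv',ww')=u(v,w)+u(v',w').
\]
Thus $u$ is subadditive. Likewise $u(v,w)=u(v\xi,w\xi)\le u(v\xi,w\zeta)+u(\zeta,\xi)$. Together with~\eqref{eq:bound}, these inequalities show that adding one block changes $u$ by at most $H(\tau)$.

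By Fekete's lemma, $\Phi(\nu)=\lim_{t\to\infty}u(t\nu)/t$ exists. It is homogeneous, subadditive, and Lipschitz. It therefore extends, first to rational and then to real matrices with non-negative entries, with the same properties. Moreover,
\begin{equation}\label{eq:phi}
\Phi(e(\xi,\zeta))\le H(\xi\mid\zeta),\qquad \Phi(e(x,y))\ge2kc.
\end{equation}

\emph{Step 3: Differentiating.}
By Rademacher's theorem, $\Phi$ is differentiable at almost every $\nu$ with positive entries. Fix such a point $\nu_*$, and let $D(\xi,\zeta)$ be the partial derivative there in the direction $e(\xi,\zeta)$. Property (c), subadditivity with~\eqref{eq:phi}, and property (b) give, respectively,
\begin{equation}\label{eq:D}
D(\lambda,\lambda)=0,\qquad D(\xi,\zeta)\le H(\xi\mid\zeta),\qquad \langle D,\sigma\rangle=\langle D,\sigma'\rangle\ \text{ if }\sigma\cong\sigma'.
\end{equation}
Put $\Delta_{\xi\zeta}(\lambda)=D(\xi,\lambda)+D(\lambda,\zeta)-D(\xi,\zeta)$. We claim that, for all labels,
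\begin{equation}\label{eq:key}
0\le\Delta_{\xi\zeta}(\lambda)\le\Delta_{\xi\zeta}(0)+\Delta_{\xi\zeta}(\tau).
\end{equation}

Let $(v,w)$ have count matrix $\nu$, and let $s$ be a non-negative integer. Apply (a) with the words
\[
vv\xi^s,\qquad vw\lambda^s,\qquad ww\zeta^s
\]
in the roles of $X,Y,Z$, and with $vw0^s$ and $vw\tau^s$ in the roles of $Y^-$ and $Y^+$. By (c), diagonal counts can be ignored. After rescaling we obtain $0\le F_\lambda\le F_0+F_\tau$, where
\[
F_\lambda(\nu,s)=\Phi(\nu+s\,e(\xi,\lambda))+\Phi(\nu+s\,e(\lambda,\zeta))-\Phi(2\nu+s\,e(\xi,\zeta)).
\]
By homogeneity and continuity this holds for all real $\nu,s\ge0$. Homogeneity also shows that $F_\lambda(\nu_*,0)=0$ and that $\Phi$ is differentiable at $2\nu_*$ with gradient $D$. Setting $\nu=\nu_*$, dividing by $s$, and letting $s\downarrow0$ proves~\eqref{eq:key}.

\emph{Step 4: The XOR argument.}
Let $\theta=D(\tau_1,\tau_2)$. Permuting the four halves of two blocks shows that
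\begin{align}
e(\tau_1,0)+e(0,\tau_2)&\cong e(\tau_1,\tau_2)+e(0,0),\label{eq:i1}\\
e(\tau_1,\tau)+e(\tau,\tau_2)&\cong e(\tau_1,\tau_2)+e(\tau,\tau),\label{eq:i2}\\
e(\tau,0)+e(0,\tau)&\cong2\,e(\tau_1,\tau_2).\label{eq:i3}
\end{align}
By~\eqref{eq:D}, the first two relations give $\Delta_{\tau_1\tau_2}(0)=\Delta_{\tau_1\tau_2}(\tau)=0$. Hence~\eqref{eq:key} forces
\[
D(\tau_1,R)+D(R,\tau_2)=\theta.
\]
The left inequality in~\eqref{eq:key} is a triangle inequality for $D$. Combining it with $D(\xi,\zeta)\le H(\xi\mid\zeta)$ and Lemma~\ref{lem:xor} gives
\[
\theta\le D(P,Q)+2\varepsilon,\qquad D(P,R)\le D(\tau_1,R)+\varepsilon,\qquad D(R,Q)\le D(R,\tau_2)+\varepsilon.
\]
Since $D(P,Q)=D(P,R)=D(R,Q)$, we obtain $2(\theta-2\varepsilon)\le\theta+2\varepsilon$. Thus $\theta\le6\varepsilon$.

\emph{Step 5: Returning to the noisy sources.}
Use in turn the triangle inequality, \eqref{eq:hyp}, \eqref{eq:key} with $\xi=\zeta=0$ and $\lambda=x$, and~\eqref{eq:i3}:
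\[
D(x,y)\le D(x,0)+D(0,y)=D(x,0)+D(0,x)\le D(\tau,0)+D(0,\tau)=2\theta\le12\varepsilon.
\]
This holds at almost every $\nu_*$. Since $\Phi$ is Lipschitz, Fubini's theorem gives $\Phi(\nu+e(x,y))-\Phi(\nu)\le12\varepsilon$ for almost every $\nu$. By continuity the inequality also holds at $\nu=0$. Now~\eqref{eq:phi} yields $2kc\le12\varepsilon=24\gamma k$. As $\gamma$ was arbitrary, $c=0$.
\end{proof}

\subsection{Incompatibility with Content Sensitivity}\label{sec:incons}

\begin{cor}[Inconsistency of \textbf{DP}, \textbf{REI}, \textbf{EXT}, and \textbf{CS}]\label{cor:incons}
A measure satisfying \textbf{DP}, \textbf{REI}, and \textbf{EXT} has $I_\cap(X,Y;T)=I(X;T)$ for all isomorphic sources, and hence violates \textbf{CS}. The same holds with \textbf{DP} replaced by non-negativity of the atoms for four sources.
\end{cor}

\begin{proof}
Under \textbf{EXT}, the sequence in Theorem~\ref{thm:main} is constant. The last statement follows from Proposition~\ref{prop:lp}.
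\end{proof}

\begin{prop}[Minimality]\label{prop:min}
Any three of \textbf{DP}, \textbf{REI}, \textbf{EXT}, and \textbf{CS} are compatible. Either one of the two inequalities in \textbf{DP} is compatible with the other three properties.
\end{prop}

\begin{proof}
$I_{\mathrm{MMI}}$ satisfies all properties except \textbf{CS}. The measure $I_{\min}$ satisfies \textbf{LP} and \textbf{REI}~\cite{williams}, and it satisfies \textbf{CS} by~\eqref{eq:imin} below.

To omit \textbf{REI}, use the chained PID of Matthias et al.~\cite{matthias} with base $I_{\mathrm{MMI}}$. For a target with components $T_1,T_2,\dots$, its redundancy is
\[
\sum_l\sum_{t}p(T_{<l}=t)\,\min_iI(X_i;T_l\mid T_{<l}=t).
\]
It satisfies \textbf{LP} and the identity property~\cite{matthias}, hence \textbf{DP} and \textbf{CS}. With $T^N$ listed copy by copy it also satisfies \textbf{EXT}, since conditioning on earlier copies has no effect on the terms of a later copy.

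Finally, let $I_\wedge$ be the mutual information between the target and the G\'acs--K\"orner common part of the arguments~\cite{griffith14}. Let $I_{\mathrm{co}}$ be the co-information, that is, the measure whose union information is $I(X_1,\dots,X_m;T)$. Both satisfy \textbf{REI} and \textbf{EXT} (for $I_\wedge$, the common part of independent copies consists of the copies of the common part; see~\cite{rauh23}). Both vanish on the two-bit copy. By their definitions, $I_\wedge$ satisfies the first inequality of \textbf{DP} and $I_{\mathrm{co}}$ the second.
\end{proof}

\subsection{The rate of convergence under Local Positivity}\label{sec:rate}

\begin{thm}[Square-root bound]\label{thm:rate}
Let a measure satisfy \textbf{LP} and \textbf{REI}. For isomorphic sources $X,Y$ and all $N\ge2$,
\[
U(X^N\sm Y^N;T^N)\le C\sqrt N\log^2N,
\]
where $C$ depends only on the distribution of $T$. If $T$ is uniform, the factor $\log^2N$ can be omitted. The order $\sqrt N$ is attained by $I_{\min}$ on a system whose target is a fair bit.
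\end{thm}

The proof rests on the following lemma, which is proved in Appendix~\ref{app:cover}. It says that the atoms gained by observing one copy of the target are almost all gained by observing several \emph{other} copies instead. We write $T_F=(T_l)_{l\in F}$.

\begin{lem}\label{lem:cover}
Assume \textbf{LP} and \textbf{REI}, and let the target be $T^N$. Let $F\subseteq[N]$ have size $k$, let $i\in[N]\sm F$, and suppose that $T_{F\cup\{i\}}$ is independent of the pair consisting of $W$ and the other target copies. Then
\[
U\bigl((W,T_i)\sm(W,T_F)\bigr)\le\varepsilon_k:=C'\,\frac{\log^2(k+2)}{k+1},
\]
where $C'$ depends only on the distribution of $T$. For uniform $T$ one can take $\varepsilon_k=4(k+1)2^{-k}H(T)$ instead.
\end{lem}

We also use Talagrand's isoperimetric inequality~\cite{talagrand}. For a set $\mathcal Z\subseteq\{0,1\}^M$ of density $\rho$, let $h(z)$ be the number of neighbours of $z$ outside $\mathcal Z$ if $z\in\mathcal Z$, and let $h(z)=0$ otherwise. Then, for uniform $z$ and a universal constant $C_0$,
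\begin{equation}\label{eq:tal}
\rho(1-\rho)\le C_0\,\E_z\sqrt{h(z)}.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
We may assume $N\ge4$. Choose $J$ with $\sqrt N/2<2^J\le\sqrt N$. Reserve the last $2^J-1$ copies, and let $M$ be the number of the others. The target is $T^N$ throughout. By Lemma~\ref{lem:ineq},
\[
U(X^N\sm Y^N)\le U(X^M\sm Y^M)+\sqrt N\,H(T).
\]

\emph{Step 1: Reduction to a cube of sources.}
Let $\Gamma$ be the group of permutations of the support of $T$ that preserve its distribution. For $\pi\in\Gamma$, let $\kappa_\pi$ be the channel $\kappa_\pi(\cdot\mid t)=p(X=\cdot\mid T=\pi t)$. After relabelling $Y$, the channels of both $X$ and $Y$ have this form.

Choose parameters $\pi_{i,b}\in\Gamma$ for $i\le M$ and $b\in\{0,1\}$. Let $Z_{i,b}$ be the output of $\kappa_{\pi_{i,b}}$ on input $T_i$, generated with fresh randomness. For $z\in\{0,1\}^M$ put $V_z=(Z_{i,z_i})_{i\le M}$. Let $d(z,z')$ be the average of $U(V_z\sm V_{z'})$ over all choices of parameters. It satisfies the triangle inequality and depends only on $z\oplus z'$.

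Re-encoding $T_i$ by $\pi_{i,0}$ turns the pair of channels on copy $i$ into $(\kappa_{\mathrm{id}},\kappa_{\pi_{i,1}\pi_{i,0}^{-1}})$, and the second index is again uniform on $\Gamma$. So the average of $U(X^M\sm V_{\mathbf1})$ equals $d(\mathbf0,\mathbf1)$. In the same way, so does the average of $U(V_{\mathbf1}\sm Y^M)$. For independent uniform $z,z'$ we obtain
\begin{equation}\label{eq:cube}
U(X^M\sm Y^M)\le2d(\mathbf0,\mathbf1)\le2\,\E_z\bigl[d(\mathbf0,z)+d(z,\mathbf1)\bigr]=4\,\E_{z,z'}d(z,z').
\end{equation}

\emph{Step 2: Isoperimetry, atom by atom.}
Fix the parameters, and use~\eqref{eq:sets} for the finite family of all variables that occur below. For an atom $f$, let $\rho_f$ and $h_f$ be the density and boundary function of the set $\{z:f\notin A(V_z)\}$. By~\eqref{eq:tal},
\begin{equation}\label{eq:iso}
\E_{z,z'}U(V_z\sm V_{z'})=\int\rho_f(1-\rho_f)\,d\mu\le C_0\,\E_z\int\sqrt{h_f(z)}\,d\mu.
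\end{equation}

\emph{Step 3: Bounding the boundary.}
Fix $z$. Choose nested sets $F_0\subset\dots\subset F_J$ of reserved copies with $|F_s|=2^s-1$, and put $A_s=A((V_z,T_{F_s}))$. These sets are nested, $h_f(z)=0$ for $f\in A_0$, and $\mu(A_{s+1}\sm A_s)=2^sH(T)$.

Let $z^i$ be $z$ with entry $i$ flipped, and let $W$ be $V_z$ without its $i$th entry. Then $U(V_{z^i}\sm(W,T_i))=0$ by Lemma~\ref{lem:ineq}(i), and $A((W,T_{F_s}))\subseteq A_s$. Lemma~\ref{lem:cover} thus gives $\mu(A(V_{z^i})\sm A_s)\le\varepsilon_{2^s-1}$. Summing over $i$ shows that the integral of $h_f(z)$ outside $A_s$ is at most $N\varepsilon_{2^s-1}$.

Apply the Cauchy--Schwarz inequality on each set $A_{s+1}\sm A_s$, and use $\sqrt h\le h$ outside $A_J$. This gives
\[
\int\sqrt{h_f(z)}\,d\mu\le\sum_{s<J}\sqrt{2^sH(T)\,N\varepsilon_{2^s-1}}+N\varepsilon_{2^J-1}.
\]
Since $\varepsilon_{2^s-1}\le C'(s+1)^22^{-s}$, the right side is $O(\sqrt N\log^2N)$. For uniform $T$, the exponential bound on $\varepsilon_k$ makes it $O(\sqrt N)$. The upper bounds now follow from~\eqref{eq:cube} and~\eqref{eq:iso}.

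\emph{Step 4: Sharpness.}
Recall that $I_{\min}=\sum_tp(t)\min_iI(X_i;t)$, where the specific information $I(X;t)$ is the relative entropy of $p(X\mid T=t)$ from $p(X)$. Let $T$ and $B$ be independent fair bits, and put $X=TB$ and $Y=(1-T)B$. These sources are isomorphic. With $\delta=\frac12\log\frac43$, we have $I(X;0)=I(Y;1)=2\delta$ and $I(X;1)=I(Y;0)=\delta$. Specific information adds over copies. If $N_t$ counts the copies with target value $t$, then
\begin{equation}\label{eq:imin}
U(X^N\sm Y^N;T^N)=\delta\,\E\max\{N_0-N_1,0\}\sim\delta\sqrt{N/2\pi}.
\end{equation}
This completes the proof.
\end{proof}

\subsection{Relation to earlier results}\label{sec:relation}

The XOR gate behind Step~4 of Theorem~\ref{thm:main} goes back to~\cite{bertschinger13,rauh14}. Kolchinsky~\cite{kolchinsky} showed that the independent identity property conflicts with the inclusion--exclusion relation~\eqref{eq:union}. Matthias et al.~\cite{matthias} isolated the role of \textbf{REI} in such arguments, and their chained PID shows that it is indispensable. Their two theorems have local positivity and \textbf{REI} in common, which raises the question studied here of what these assumptions force on their own. Lyu et al.~\cite{lyu} obtain a related obstruction by prescribing the atoms of certain systems built from XOR gates.

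Read quantitatively, the classical XOR argument shows that two independent uniform $N$-bit strings share at least $N/3$ bits about their concatenation. Theorem~\ref{thm:main} replaces one third by the whole, and it applies to every pair of isomorphic sources. It does not subsume the theorems of~\cite{matthias}, which need non-negativity for only two or three sources and use a wider definition of PID.

Several tools come from elsewhere. The triangle inequality is known for the BROJA unique information~\cite{rauh19}. The strategy of differentiating and then applying a finite obstruction is borrowed from the theory of embeddings into $L^1$~\cite{cheeger,lee}. Cutting type classes into uniform pieces follows Elias~\cite{elias}. Lemma~\ref{lem:cover} uses the expansion of point--hyperplane incidence graphs~\cite{alon}, and is related to sharp thresholds for subspaces~\cite{rossman}.

\section{The Possible Limiting Decompositions}\label{sec:limits}

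So far we have considered isomorphic sources. The theorems also constrain systems without any symmetry, because every source can be compared with an isomorphic copy of itself.

\subsection{Dependence on the separate source--target distributions}

\begin{cor}\label{cor:marg}
Suppose that $(X_i,T)\cong(X_i',T')$ for $i=1,\dots,m$, by isomorphisms that may depend on $i$. Then
\[
I_\cap(X_1^N,\dots,X_m^N;T^N)-I_\cap(X_1'^N,\dots,X_m'^N;T'^N)
\]
is $o(N)$ under \textbf{DP} and \textbf{REI} if $m=2$, and $O(\sqrt N\log^2N)$ under \textbf{LP} and \textbf{REI} for every fixed $m$.
\end{cor}

\begin{proof}
Re-encode $T'$ so that it has the distribution of $T$, and couple the two systems over a common target. Replacing an argument $V$ by $W$ lowers the redundancy by at most $U(V\sm W)$. This follows from Lemma~\ref{lem:ineq}(ii) for $m=2$, and from~\eqref{eq:sets} under \textbf{LP}. Replace the arguments one at a time, in either direction, and apply Theorem~\ref{thm:main} or~\ref{thm:rate}.
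\end{proof}

Bertschinger et al.~\cite{broja} postulated that bivariate redundancy depends only on the two source--target marginals. This assumption, known as $(\ast)$, has been much debated~\cite{ince,liardi}. Corollary~\ref{cor:marg} derives it from \textbf{DP}, \textbf{REI}, and \textbf{EXT}. In fact, only the isomorphism class of each marginal then matters.

\subsection{Measures of minimum type}

\begin{definition}[Amount of Information]
An \emph{amount} is a non-negative functional $g(V;T)$ of the distribution of $(V,T)$ that is invariant under isomorphisms, does not increase when $V$ is replaced by a function of $V$, and satisfies $g(V^N;T^N)=Ng(V;T)$. A measure is of \emph{minimum type} if
\begin{equation}\label{eq:mintype}
I_\cap(X_1,\dots,X_m;T)=\sum_j\min_i\,g_j(X_i;T)
\end{equation}
for finitely many amounts with $\sum_jg_j(V;T)=I(V;T)$.
\end{definition}

Formula~\eqref{eq:mintype} always defines a measure satisfying \textbf{REI} and \textbf{EXT}. It also satisfies \textbf{LP}. Indeed, for $0\le s<g_j(\mathbf S;T)$, the indicator $f_{j,s}(\mathbf a)$ of $g_j(S_{\mathbf a};T)>s$ is a parthood distribution, and $\min_ig_j(S_{\mathbf a_i};T)=\int\prod_if_{j,s}(\mathbf a_i)\,ds$ over this range.

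On one fixed system, non-negative PIDs correspond to ways of splitting the set function $\mathbf a\mapsto I(S_{\mathbf a};T)$ into monotone parts (compare~\cite{vansanten}). Such parts may refer freely to the identity of the sources. The next theorem says that, in the limit, they can be chosen to be amounts.

\begin{thm}[Characterization of the limits]\label{thm:limits}
Fix a system $(\mathbf S,T)$ with $n$ sources. Consider the normalized atoms $\bigl(\Pi(f;T^N)/N\bigr)_{f\in\mathcal B_n}$ of $(\mathbf S^N,T^N)$.
\begin{enumerate}
\item A vector is a limit point of this sequence for some measure satisfying \textbf{LP} and \textbf{REI} if and only if it is the PID of $(\mathbf S,T)$ induced by some measure of minimum type.
\item For $n=2$, the same holds with \textbf{DP} in place of \textbf{LP}.
\end{enumerate}
\end{thm}

\begin{proof}
For a measure of minimum type the sequence is constant, which proves sufficiency. For necessity we may assume $H(T)>0$. Fix a measure and a limit point, and let $\lim_\omega$ be the limit along a free ultrafilter for which the sequence converges to that point.

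\emph{Step 1: Splitting the information of an additional source.}
For variables $V$ jointly distributed with $(\mathbf S^N,T^N)$, we define finitely many functionals $G_j^N(V)\ge0$ such that
\begin{equation}\label{eq:G}
\sum_jG_j^N(V)=I(V;T^N),\qquad G_j^N(V)-G_j^N(W)\le U(V\sm W;T^N).
\end{equation}
In case (ii), take $G_1^N(V)=U(V\sm S_2^N)$ and $G_2^N(V)=I_\cap(V,S_2^N)$. These are non-negative by \textbf{DP}, and~\eqref{eq:G} follows from the triangle inequality.

In case (i), let $j$ range over $\mathcal B_n$ and the zero function. Use~\eqref{eq:sets} for a family containing $V$, $W$, and all $S_{\mathbf a}^N$. Let $\Omega_f$ be the set of atoms that lie in $A(S_{\mathbf a}^N)$ exactly when $f(\mathbf a)=1$. These sets partition the atoms, and we put $G_f^N(V)=\mu(A(V)\cap\Omega_f)$. By inclusion--exclusion this is a fixed linear combination of redundancies, so it does not depend on the family. Now~\eqref{eq:G} follows from~\eqref{eq:sets}. For $f\in\mathcal B_n$, uniqueness in~\eqref{eq:atoms} gives $\mu(\Omega_f)=\Pi(f;T^N)$. Hence
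\begin{equation}\label{eq:Gf}
G_f^N(S_{\mathbf a}^N)=f(\mathbf a)\,\Pi(f;T^N),\qquad G_0^N(S_{\mathbf a}^N)=0.
\end{equation}

\emph{Step 2: Turning the parts into amounts.}
Consider any pair $(V,T')$. If no power of $T'$ is isomorphic to a power of $T$, let one fixed $g_j(V;T')$ equal $I(V;T')$ and let the others vanish. Otherwise choose $q,b\ge1$ and a variable $\tilde V$, jointly distributed with $(\mathbf S^b,T^b)$, such that $(\tilde V,T^b)\cong(V^q,T'^q)$. Let $\tilde V_N$ observe a copy of $\tilde V$ on each of the first $\lfloor N/b\rfloor$ groups of $b$ copies, and put
\[
g_j(V;T')=\frac bq\,\lim_\omega\frac1N\,G_j^N(\tilde V_N).
\]

We check that this does not depend on the choices. For a second choice $(q',b',\tilde V')$ we have $b/q=b'/q'=H(T')/H(T)$. On a group of $bb'$ copies, couple $\tilde V^{b'}$ and $\tilde V'^{\,b}$ conditionally independently given the system. They are isomorphic sources for $T^{bb'}$, since both pairs are isomorphic to $(V^{qb'},T'^{qb'})$. Appending a fixed number of independent copies of $T$ to every target turns a measure satisfying \textbf{DP} and \textbf{REI} into another such measure. We can therefore apply Theorem~\ref{thm:main} separately to each residue of $N$ modulo $bb'$. Observations in the last, incomplete group contribute $O(1)$ by Lemma~\ref{lem:ineq}. Thus $U(\tilde V_N\sm\tilde V_N')$ and $U(\tilde V_N'\sm\tilde V_N)$ are $o(N)$, and by~\eqref{eq:G} both choices give the same value.

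The $g_j$ are non-negative and invariant under isomorphisms, and by~\eqref{eq:G} they add up to mutual information. If $V$ is a function of $W$, we can choose $\tilde V$ as a function of $\tilde W$, and~\eqref{eq:G} gives $g_j(V;T')\le g_j(W;T')$. For $(V^k,T'^k)$ we can choose $(q,kb,\tilde V^k)$, which multiplies the value by $k$. So the $g_j$ are amounts.

\emph{Step 3: Evaluating on the given system.}
The choice $q=b=1$ gives $g_j(S_{\mathbf a};T)=\lim_\omega G_j^N(S_{\mathbf a}^N)/N$. In case (i), \eqref{eq:Gf} shows that~\eqref{eq:mintype} has the given limit point as its atoms. In case (ii), let $r$ be the limiting redundancy. Then $g_1(S_2;T)=0$ and $g_2(S_1;T)=r\le I(S_2;T)=g_2(S_2;T)$. So~\eqref{eq:mintype} equals $r$, and this determines the bivariate PID.
\end{proof}

The limit need not be $I_{\mathrm{MMI}}$. Let $V'$ be a second output of the channel from $T$ to $V$, conditionally independent of $V$ given $T$. Then
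\[
g_1(V;T)=\tfrac12I(V;V'),\qquad g_2(V;T)=\tfrac12I(V,V';T)
\]
are amounts that add up to $I(V;T)$. Let $T$ consist of two independent fair bits, let $X$ be the first bit, and let $Y$ be $T$ erased with probability $1/2$. Both sources carry one bit. The values of $(g_1,g_2)$ are $(\frac12,\frac12)$ for $X$ and $(\frac14,\frac34)$ for $Y$, so the redundancy is $\frac34$. A measure can thus detect, even in the limit, that two sources are noisy in different ways.

\section{Discussion}

Under \textbf{DP} and \textbf{REI}, the unique information per copy depends asymptotically on the type of each source's channel, but not on how the channels are placed relative to one another. Table~\ref{tab} lists ways of avoiding the resulting inconsistency.

\begin{table}[ht]
\centering
\begin{tabular}{l|c|c|c|c}
Measure & DP & REI & EXT & CS\\\hline
minimum type, including $I_{\mathrm{MMI}}$ & \checkmark & \checkmark & \checkmark & X\\
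$I_{\min}$ & \checkmark & \checkmark & X & \checkmark\\
chained $I_{\mathrm{MMI}}$ & \checkmark & X & \checkmark & \checkmark\\
$I_\wedge$ & redundancy only & \checkmark & \checkmark & \checkmark\\
$I_{\mathrm{co}}$ & union only & \checkmark & \checkmark & \checkmark
\end{tabular}
\caption{Properties satisfied (\checkmark) or violated (X). The positive entries come from Proposition~\ref{prop:min} and Section~\ref{sec:limits}. The failure in each row then follows from Corollary~\ref{cor:incons}.}
\label{tab}
\end{table}

The results have several limitations. They concern measures defined on all finite systems, and so do not apply to measures defined only on a special class, such as Gaussian systems. They do not apply to purely bivariate proposals: the BROJA measure is non-negative, invariant, extensive, and content sensitive for two sources~\cite{broja,rauh23}. The amounts in Theorem~\ref{thm:limits} may depend on the system, and we have no explicit list of all amounts. We also do not know whether the logarithmic factor in Theorem~\ref{thm:rate} is needed.

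\paragraph{Data Processing and Local Positivity.}
Accepting negative atoms does not by itself avoid Corollary~\ref{cor:incons}. An invariant, extensive, content-sensitive measure must allow discarding data to increase either redundant or union information. One can keep both monotonicity properties by giving up~\eqref{eq:union}, as Kolchinsky does~\cite{kolchinsky}, but then the two quantities no longer come from one system of atoms.

We leave open whether non-negativity for three sources, in place of four, implies the conclusion of Theorem~\ref{thm:main}. It does not if it is required only for sources that are functions of the target. On such systems, the atoms of $I_{\mathrm{co}}$ that can be nonzero are the terms $H(S_i\mid S_j,S_l)$, the terms $I(S_i;S_j\mid S_l)$, and the bottom atom $I(S_1;S_2)-I(S_1;S_2\mid S_3)$. The last is symmetric in the sources and hence at least $-\min_iH(S_i)$. The bottom atom of $I_{\mathrm{MMI}}$ equals $\min_iH(S_i)$. So $\frac12(I_{\mathrm{co}}+I_{\mathrm{MMI}})$ is non-negative on these systems. It satisfies \textbf{REI} and \textbf{EXT}, and gives each source of the two-bit copy half a bit of unique information.

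\paragraph{Extensivity.}
Without \textbf{EXT}, content sensitivity is possible, but Theorem~\ref{thm:main} confines it to a vanishing fraction of the information in repeated observations. This matters for operational interpretations, since an optimal rate per copy in a coding problem is normally extensive by construction.

\paragraph{Re-encoding Invariance.}
Matthias et al.\ regard \textbf{REI} as the hardest of their assumptions to give up~\cite{matthias}. Our results show what it costs to keep it. The XOR gate in the proof mixes independent parts of the target, and \textbf{REI} obliges a measure to treat the mixture like either original part. If the components of a target have a meaning of their own, they can be supplied as additional structure. The chained PID shows that this is enough to combine non-negativity, extensivity, and content sensitivity.

\section{Conclusion}

The failure to separate content from amount has been viewed as a defect of particular formulas. For finite systems and measures that depend only on their arguments, we have shown that it appears asymptotically whenever re-encoding invariance is combined with data processing for redundant and union information. Under local positivity and re-encoding invariance, the unique information of isomorphic sources is at most of square-root order up to logarithms, and every limiting decomposition of a system is a sum of minima of amounts. Within this framework, a PID that separates isomorphic sources at a positive rate must use more than the unlabelled distribution, or else violate data processing.

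\section{Appendix}

Throughout, $\mathcal T$ is the support of $T$. A \emph{type class} in $\mathcal T^k$ is the set of all sequences with given symbol frequencies. There are at most $(k+1)^{|\mathcal T|}$ type classes, and $T^k$ is uniform on each of them.

\subsection{Proof of Lemma~\ref{lem:xor}}\label{app:xor}

\begin{proof}
Let $M=\lfloor2^{k(H(T)-\gamma)}\rfloor$. Cut each type class into \emph{full} cells of $M$ sequences and fewer than $M$ leftover sequences, each of which forms a cell of its own. There are at most $(k+1)^{|\mathcal T|}M$ leftover sequences. By the law of large numbers, $p(T^k)\le2^{-k(H(T)-\gamma/2)}$ with probability tending to one. Hence the leftover sequences have total probability $o(1)$.

Let $K_i$ be the cell of $\tau_i$, and let $B_i\in\mathbb Z_M$ be its position in that cell. Then
\[
H(K_i)=kH(T)-\Pr(K_i\text{ is full})\log M=\gamma k+o(k).
\]
Let $K=(K_1,K_2)$, and let $G$ be the indicator that both cells are full. Define
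\[
P=(K,GB_1),\qquad Q=(K,GB_2),\qquad R=(K,G\cdot(B_1+B_2)),
\]
with addition modulo $M$. We have $H(P\mid\tau_1)\le H(K_2)$ and $H(\tau_1\mid P)\le\Pr(G=0)\log M=o(k)$. The corresponding bounds hold for $Q$. All four are at most $2\gamma k$ for large $k$.

Consider the map $(K,B_1,B_2)\mapsto(K,B_1,B_1+B_2)$ on $\{G=1\}$, extended by the identity. It is a probability-preserving bijection of the outcomes of $\tau$ that fixes $P$ and turns $Q$ into $R$. Hence $(P,Q,\tau)\cong(P,R,\tau)$. The map $(K,B_1,B_2)\mapsto(K,B_1+B_2,B_2)$ gives the other isomorphism.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:cover}}\label{app:cover}

\begin{proof}
The unique information in question is at most $H(T)$. We may thus assume $H(T)>0$ and $k\ge1$, and for general $T$ we may assume that $k$ is large.

\emph{Step 1: A linear estimate.}
Let $p$ be prime and $r\ge1$. Suppose that the target can be re-encoded as $(T',B)$ with $B=(B_0,\dots,B_r)\in\mathbb F_p^{r+1}$, and that the distribution of $(W',T',B)$ is invariant under invertible linear maps of $B$. We claim that
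\begin{equation}\label{eq:lin}
u:=U\bigl((W',B_0)\sm(W',B_1,\dots,B_r)\bigr)\le4(r+1)2^{-r}\log p.
\end{equation}

For a subspace $E$ of linear forms, let $V_E$ consist of $W'$ and the values at $B$ of the forms in $E$. The linear group acts transitively on pairs of a one-dimensional subspace (a \emph{line}) $\ell$ and a hyperplane $E$ not containing it. By \textbf{REI}, $U(V_\ell\sm V_E)=u$ for all such pairs. They make up at least half of all line--hyperplane pairs.

For an atom $f$, let $s_f$ be the fraction of lines with $f\in A(V_\ell)$, and let $t_f$ be the fraction of hyperplanes with $f\notin A(V_E)$. By~\eqref{eq:sets},
\[
u\le2\int s_ft_f\,d\mu.
\]
No line counted in $s_f$ lies in a hyperplane counted in $t_f$. The line--hyperplane incidence matrix $\mathsf I$ is square, with row and column sums $d=(p^r-1)/(p-1)\ge p^{r-1}$. The matrix $\mathsf I\mathsf I^{\top}$ is $p^{r-1}$ times the identity plus a constant matrix, so all singular values other than that of the constant vector equal $p^{(r-1)/2}$. Splitting the indicator vectors of the two sets into constant and mean-zero parts gives
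\[
0\ge d\,s_ft_f-p^{(r-1)/2}\sqrt{s_ft_f}.
\]
Hence $s_ft_f\le p^{1-r}\le2^{1-r}$. Finally, $s_ft_f$ vanishes outside $A((W',B))\sm A(W')$, a set of measure at most $(r+1)\log p$. This proves~\eqref{eq:lin}.

\emph{Step 2: Uniform targets.}
Write $|\mathcal T|=p_1\cdots p_m$ as a product of primes, and re-encode $T$ as a tuple of independent uniform symbols $T^{(l)}\in\mathbb F_{p_l}$. Pass from $(W,T_i)$ to $(W,T_F)$ in $m$ steps, where step $l$ replaces $T_i^{(l)}$ by $T_F^{(l)}$. Estimate~\eqref{eq:lin} applies to each step with $r=k$, where $W'$ consists of the entries that are left unchanged. The triangle inequality gives the bound $4(k+1)2^{-k}H(T)$.

\emph{Step 3: Covering a group of copies of a general target.}
For $j\ge2$ put
\[
b=\lceil j\log|\mathcal T|\rceil,\qquad r=\lceil2\log b\rceil,\qquad j'=\lceil C_1j\log j\rceil,
\]
where $C_1$ is chosen below. Suppose $j+j'\le k+1$. Choose disjoint sets $F_1,F_2\subseteq F\cup\{i\}$ of sizes $j$ and $j'$, with $i\in F_1$. We show that
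\begin{equation}\label{eq:group}
U\bigl((W,T_{F_1})\sm(W,T_{F_2})\bigr)=O(\log j).
\end{equation}

Cut each type class into pieces whose sizes are distinct powers of two. For $l=1,2$, encode $T_{F_l}$ by its piece $K_l$ and its position $B^{(l)}$ in that piece. Given $K=(K_1,K_2)$, the concatenation $B^{(1)}B^{(2)}$ is a uniform bit string. The string $B^{(1)}$ has at most $b$ bits. Since $K_1$ takes at most $(j+1)^{|\mathcal T|}(b+1)$ values, $H(K_1)=O(\log j)$.

Let $\mathcal G$ be the event, determined by $K_2$, that $B^{(2)}$ has at least $b(r+1)$ bits. Its complement has probability at most
\[
(j'+1)^{|\mathcal T|}\,2^{b(r+1)}\,\bigl(\max_tp(t)\bigr)^{j'}.
\]
As $b(r+1)=O(j\log j)$, this is at most $1/j$ for a suitable $C_1$ depending only on the distribution of $T$.

On $\mathcal G$, let $Z$ be the first $b$ bits and $Z'$ the last $br$ bits of the concatenation. They occupy disjoint positions, $Z$ contains $B^{(1)}$, and $Z'$ lies within $B^{(2)}$. Off $\mathcal G$, let both be zero. Lemma~\ref{lem:ineq}(i) gives
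\[
U\bigl((W,T_{F_1})\sm(W,K,Z)\bigr)\le b/j,\qquad U\bigl((W,K,Z')\sm(W,T_{F_2})\bigr)\le H(K_1).
\]
Pass from $(W,K,Z)$ to $(W,K,Z')$ in $b$ steps, each replacing one bit of $Z$ by $r$ new bits of $Z'$. Given $W$ and the rest of the target, the $r+1$ bits involved in a step are uniform on $\mathcal G$ and zero off $\mathcal G$. Their distribution is thus invariant under invertible linear maps, and~\eqref{eq:lin} applies. The steps contribute at most $4b(r+1)2^{-r}=O(1)$ in total. This proves~\eqref{eq:group}.

\emph{Step 4: Covering one copy.}
For $l\in F_1$, consider the set
\[
D_l=A((W,T_l))\sm A\bigl((W,T_{(F_1\cup F_2)\sm\{l\}})\bigr).
\]
These $j$ sets are pairwise disjoint, have equal measure by \textbf{REI}, and lie in $A((W,T_{F_1}))\sm A((W,T_{F_2}))$. By~\eqref{eq:group},
\[
U\bigl((W,T_i)\sm(W,T_F)\bigr)\le\mu(D_i)=O\Bigl(\frac{\log j}{j}\Bigr).
\]
The condition $j+j'\le k+1$ allows $j$ of order $k/\log k$, which gives the stated bound.
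\end{proof}

\begin{thebibliography}{99}
\small
\bibitem{williams} P.~L. Williams and R.~D. Beer. Nonnegative decomposition of multivariate information. arXiv:1004.2515, 2010.
\bibitem{harder} M.~Harder, C.~Salge, and D.~Polani. Bivariate measure of redundant information. \emph{Phys. Rev. E} 87, 012130, 2013.
\bibitem{liardi} A.~Liardi, K.~J.~A. Down, G.~Blackburne, M.~Neri, and P.~A.~M. Mediano. The mathematical landscape of partial information decomposition: A comprehensive review of properties and measures. arXiv:2603.06678, 2026.
\bibitem{broja} N.~Bertschinger, J.~Rauh, E.~Olbrich, J.~Jost, and N.~Ay. Quantifying unique information. \emph{Entropy} 16, 2161--2183, 2014.
\bibitem{rauh14} J.~Rauh, N.~Bertschinger, E.~Olbrich, and J.~Jost. Reconsidering unique information: Towards a multivariate information decomposition. \emph{Proc. IEEE ISIT}, 2232--2236, 2014.
\bibitem{matthias} P.~H. Matthias, A.~Makkeh, M.~Wibral, and A.~J. Gutknecht. Novel inconsistency results for partial information decomposition. arXiv:2512.16662, 2025.
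\bibitem{finn} C.~Finn and J.~T. Lizier. Pointwise partial information decomposition using the specificity and ambiguity lattices. \emph{Entropy} 20, 297, 2018.
\bibitem{gutknecht26} A.~J. Gutknecht. Partial information decomposition when some sources are known: A source chain rule and a no-go theorem. arXiv:2610.33743, 2026.
\bibitem{kolchinsky} A.~Kolchinsky. A novel approach to the partial information decomposition. \emph{Entropy} 24, 403, 2022.
\bibitem{bits} A.~J. Gutknecht, M.~Wibral, and A.~Makkeh. Bits and pieces: Understanding information decomposition from part-whole relationships and formal logic. \emph{Proc. R. Soc. A} 477, 20210110, 2021.
\bibitem{griffithkoch} V.~Griffith and C.~Koch. Quantifying synergistic mutual information. In \emph{Guided Self-Organization: Inception}, 159--190. Springer, 2014.
\bibitem{rauh23} J.~Rauh, P.~K. Banerjee, E.~Olbrich, G.~Mont\'ufar, and J.~Jost. Continuity and additivity properties of information decompositions. \emph{Int. J. Approx. Reason.} 161, 2023. arXiv:2204.10982.
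\bibitem{barrett} A.~B. Barrett. Exploration of synergistic and redundant information sharing in static and dynamical Gaussian systems. \emph{Phys. Rev. E} 91, 052802, 2015.
\bibitem{ince} R.~A.~A. Ince. Measuring multivariate redundant information with pointwise common change in surprisal. \emph{Entropy} 19, 318, 2017.
\bibitem{griffith14} V.~Griffith, E.~K.~P. Chong, R.~G. James, C.~J. Ellison, and J.~P. Crutchfield. Intersection information based on common randomness. \emph{Entropy} 16, 1985--2000, 2014.
\bibitem{talagrand} M.~Talagrand. Isoperimetry, logarithmic Sobolev inequalities on the discrete cube, and Margulis' graph connectivity theorem. \emph{Geom. Funct. Anal.} 3, 295--314, 1993.
\bibitem{bertschinger13} N.~Bertschinger, J.~Rauh, E.~Olbrich, and J.~Jost. Shared information: New insights and problems in decomposing information in complex systems. \emph{Proc. ECCS 2012}, 251--269. Springer, 2013.
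\bibitem{lyu} A.~Lyu, A.~Clark, and N.~Raviv. Structural impossibility of antichain-lattice partial information decomposition. arXiv:2604.03869, 2026.
\bibitem{rauh19} J.~Rauh, P.~K. Banerjee, E.~Olbrich, and J.~Jost. Unique information and secret key decompositions. \emph{Proc. IEEE ISIT}, 2019.
\bibitem{cheeger} J.~Cheeger and B.~Kleiner. Differentiating maps into $L^1$, and the geometry of BV functions. \emph{Ann. of Math.} 171, 1347--1385, 2010.
\bibitem{lee} J.~R. Lee and P.~Raghavendra. Coarse differentiation and multi-flows in planar graphs. \emph{Discrete Comput. Geom.} 43, 346--362, 2010.
\bibitem{elias} P.~Elias. The efficient construction of an unbiased random sequence. \emph{Ann. Math. Statist.} 43, 865--870, 1972.
\bibitem{alon} N.~Alon. Eigenvalues, geometric expanders, sorting in rounds, and Ramsey theory. \emph{Combinatorica} 6, 207--219, 1986.
\bibitem{rossman} B.~Rossman. Thresholds in the lattice of subspaces of $\mathbb F_q^n$. \emph{Proc. LATIN}, 2020.
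\bibitem{vansanten} N.~Van Santen, Y.~Rosseel, and D.~Marinazzo. Between Hi-Fi and MMI: The overlap of redundancy and synergy in partial information decomposition. arXiv:2611.08131, 2026.
\end{thebibliography}

\end{document}
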